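# Online Stochastic DCA as Simulated Annealing, with applications to Difference of Log-sum-exp Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online stochastic DCA (osDCA) replaces both components of a DC (difference of convex functions) program by fresh sample averages at every iteration. With quickly growing sample sizes, it is known to find critical points. We ask which minimum it prefers when the sample sizes grow slowly. Under regularity assumptions, we prove that the sample size acts as an inverse temperature, for the objective and its small linear perturbations, if and only if the sampled subgradients satisfy an identity of Jarzynski type. The unmodified algorithm then reaches the global minimum, below a sharp logarithmic threshold on the sample sizes. As an application, every coercive difference of log-sum-exp functions is minimized globally by a sequence of random linear programs. Sampling both components is essential: computing either one exactly can make the algorithm select the wrong minimum.

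## 1 Introduction

This paper concerns the stochastic DC program
$$
\min_{w\in\mathbb R^m}\{F(w)=G(w)-H(w)\},\qquad G(w)=\mathbb E\,g(w,Z),\quad H(w)=\mathbb E\,h(w,Z),\tag{1}
$$
where $g(\cdot,z)$ and $h(\cdot,z)$ are convex and may be nonsmooth.

For such programs on a compact feasible set, Le Thi, Luu and Pham Dinh [18] introduced three osDCA schemes. The first samples both components, and the other two compute one component exactly. They proved that limit points are almost surely critical when the sample sizes $n_k$ grow fast enough, and their conditions all imply $\sum_k1/n_k<\infty$. With slower growth, the sampling errors can carry the iterates from one local minimum to another. This raises a question: *can the sampling errors turn DCA into a global method, and does it matter which components are sampled?*

Three lines of work are related to this question.

The first studies stochastic and randomized DCA. Its guarantees concern critical points [5, 17, 18, 21] or directional stationary points [8, 16].

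The second is simulated annealing, whose critical cooling rate was identified by Hajek [11]. There the Gibbs law is enforced by an acceptance test, by added Gaussian noise with vanishing steps [10], or by sampling from conditional Gibbs laws. The SAME algorithm [7] is of the last kind and is the closest to ours, since it cools by replicating latent variables. It replaces the optimization step by a draw from a posterior law, whereas osDCA keeps the optimization step.

The third treats mini-batch noise as a temperature [1, 14]. Freidlin–Wentzell theory [9, 15] describes the long-run law of a weakly perturbed system through an implicitly defined energy. Azizian, Iutzeler, Malick and Mertikopoulos [2] carried this out for stochastic gradient descent with small steps. They stress that the minimizers of the energy need not minimize the objective. For DCA there is no small step to exploit. To our knowledge, no criterion was known for the energy to equal the objective.

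*Paper's contribution.* Let $\sigma(w,z)\in\partial_wg(w,z)$ and $\tau(w,z)\in\partial_wh(w,z)$. The criterion is that, for some $\beta>0$,
$$
\mathbb E\exp\big(-\beta\langle\sigma(y,Z)-\tau(x,Z),\,y-x\rangle\big)=e^{-\beta(F(y)-F(x))}\qquad\text{for all }x,y.\tag{J}
$$
This has the form of Jarzynski's equality between work and free energy [13].

- Theorem 1 shows that (J) is necessary and sufficient for the invariant laws of osDCA, for $F$ and its small linear perturbations, to be Gibbs laws on the exponential scale.
- Theorem 2 shows that, under (J), sample sizes $n_k\sim c\log k$ give global convergence if $c\beta d^*<1$ and fail if $c\beta d^*>1$. Here $d^*$ is Hajek's critical depth of $F$.
- Section 3 verifies (J) for difference of log-sum-exp networks, a universal approximation class [4] that is among the motivating examples of [18]. Theorem 3 shows that, on this class, both schemes with an exact component can fail for every nondecreasing unbounded sequence of sample sizes.

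## 2 Preliminaries

### 2.1 Outline of DCA and the critical depth

For a Lipschitz convex function $f$, let $f^*$ be its conjugate and $f^\infty(\omega)=\lim_{r\to\infty}f(r\omega)/r$ its recession function. The limit is uniform on the unit sphere, and every subgradient $\xi$ satisfies $\langle\xi,\omega\rangle\le f^\infty(\omega)$.

Suppose that $G,H$ are Lipschitz, convex and $C^1$, that $G$ is strictly convex, and that $G^\infty\ge H^\infty+\kappa\|\cdot\|$ with $\kappa>0$. Then $F$ is coercive, and one step of DCA [20] is
$$T(x)=\arg\min_y\{G(y)-\langle\nabla H(x),y\rangle\}.$$
The range of $T$ is bounded, since $G(Tx)-G(0)\le H^\infty(Tx)$. Its graph is closed, so $T$ is continuous. Its fixed points are the critical points of $F$, and $F(Tx)<F(x)$ at every other point. Moreover, $F\le F(x)$ on the segment $[x,Tx]$.

Write $F_{\min}=\min F$. The *critical depth* is
$$d^*=\sup_x\ \inf_\gamma\ \max_{p\in\gamma}\,\big(F(p)-F(x)\big),$$
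where $\gamma$ ranges over continuous paths from $x$ to a global minimizer. It is finite, because one can go straight from $x$ to $Tx$ and then straight to a minimizer.

### 2.2 Some notions in large deviations

Probability measures $\rho_n$ on a Euclidean space satisfy a *large deviation principle* (LDP) with rate $W$ if $W$ has compact sublevel sets and
$$\liminf\tfrac1n\log\rho_n(A)\ge-\inf_AW\quad(A\text{ open}),\qquad\limsup\tfrac1n\log\rho_n(A)\le-\inf_AW\quad(A\text{ closed}).$$
In particular, $\min W=0$. The measures are *exponentially tight* if, for each $M$, some ball carries mass at least $1-e^{-nM}$ for all large $n$.

We use three facts about exponentially tight sequences [6, Sections 1.2, 4.1, 4.2]. They also apply along subsequences.

1. Some subsequence satisfies an LDP.
2. The LDP holds with rate $W$ if and only if, for every $x$, the upper and lower limits of $\frac1n\log\rho_n(B(x,r))$ both tend to $-W(x)$ as $r\to0$.
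3. An LDP passes to a marginal, whose rate is obtained by minimizing over the other variable.

### 2.3 Online stochastic DCA with slowly growing sample sizes

#### 2.3.1 Problem setting

The functions $g,h$ and the selectors $\sigma,\tau$ are Borel, and $g(0,Z)$, $h(0,Z)$ are integrable. We number the schemes as in [18].

> **Algorithm 1 (osDCA).** Choose $w^0$. For $k=0,1,\dots$:
> 1. Draw fresh independent copies $Z_{k,1},\dots,Z_{k,n_k}$ of $Z$.
> 2. Set $t^k=\frac1{n_k}\sum_i\tau(w^k,Z_{k,i})$ and $G_k=\frac1{n_k}\sum_ig(\cdot,Z_{k,i})$.
> 3. Let $w^{k+1}$ be the least-norm minimizer of $G_k-\langle t^k,\cdot\rangle$.
>
> **Algorithm 2** uses $G$ in place of $G_k$. **Algorithm 3** uses $t^k=\nabla H(w^k)$.

Define
$$\Lambda(x,y,\theta)=\log\mathbb E\,e^{\langle\theta,\tau(x,Z)-\sigma(y,Z)\rangle},\qquad I(x,y)=-\inf_\theta\Lambda(x,y,\theta)\ge0 .$$

**Assumption 1.** There are $L,\kappa>0$ such that:

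i. Every $g(\cdot,z)$ and $h(\cdot,z)$ is convex and $L$-Lipschitz, and $G$ is strictly convex.

ii. $\liminf_{\|w\|\to\infty}(g(w,z)-h(w,z))/\|w\|\ge\kappa$ for every $z$.

iii. $\Lambda$ is real analytic, and $\liminf_{\|\theta\|\to\infty}\Lambda(x,y,\theta)/\|\theta\|\ge\kappa$ for all $x,y$.

iv. Let $\mathcal L_x$ be the law of $(g(\cdot,Z),\tau(x,Z))$ on $C(\mathbb R^m)\times\mathbb R^m$. For every $x$ and $\eta>0$, we have $e^{-\eta}\mathcal L_x\le\mathcal L_{x'}\le e^\eta\mathcal L_x$ for all $x'$ near $x$.

Condition ii replaces the compact feasible set of [18] and makes every subproblem coercive. The growth condition in iii says that the noise can push in every direction.

Since $\nabla_\theta\Lambda(x,y,0)=\mathbb E\tau(x,Z)-\mathbb E\sigma(y,Z)$, the functions $G$ and $H$ have analytic subgradient selections. They are therefore analytic, and Section 2.1 applies.

By iii, the vector $\tau(x,Z)-\sigma(y,Z)$ is not confined to an affine hyperplane. Hence $\Lambda(x,y,\cdot)$ has a positive definite Hessian and a unique minimizer, and $I$ is smooth by the implicit function theorem. That minimizer is $0$ exactly when $\nabla G(y)=\nabla H(x)$, so
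$$I(x,y)=0\iff y=T(x).\tag{2}$$

Let $P_n$ be the transition kernel of Algorithm 1 with sample size $n$. By iv,
$$e^{-n\eta}P_n(x,\cdot)\le P_n(x',\cdot)\le e^{n\eta}P_n(x,\cdot)\tag{3}$$
for all $x'$ in a neighborhood of $x$ that depends on $\eta$ but not on $n$.

#### 2.3.2 One iteration

**Lemma 1.** *Under Assumption 1:*

1. *For every $M>0$ there is $R$ such that $P_n(x,\{\|y\|>R\})\le e^{-nM}$ for all $x$ and $n$.*
2. *If $(\rho_n)$ is exponentially tight and satisfies an LDP with rate $W$, then $\rho_n\otimes P_n$ satisfies an LDP with rate $W(x)+I(x,y)$.*

*Proof.* Denote the samples by $Z_1,\dots,Z_n$ and the subproblem by $\min\{\hat G-\langle t,\cdot\rangle\}$.

1\. Put
$$\phi_R(z)=\min_{\|\omega\|=1}\Big\{\frac{g(R\omega,z)-g(0,z)}R-h^\infty(\omega,z)\Big\}.$$
Then $\phi_R\ge-2L$ and $\liminf_{R\to\infty}\phi_R\ge\kappa$. Suppose the new iterate is $r\omega$, with $\|\omega\|=1$ and $r>R$. Convexity and optimality give
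$$\frac{\hat G(R\omega)-\hat G(0)}R\le\frac{\hat G(r\omega)-\hat G(0)}r\le\langle t,\omega\rangle\le\frac1n\sum_ih^\infty(\omega,Z_i).$$
Thus $\sum_i\phi_R(Z_i)\le0$, an event of probability at most $(\mathbb Ee^{-\lambda\phi_R(Z)})^n$ for any $\lambda>0$. Take $\lambda=2M/\kappa$ and then $R$ large.

2\. By part 1 and Section 2.2, it suffices to prove the following local estimate. Given $x,y$ and $\eta>0$, for each small $r$ and all large $n$,
$$\big|\tfrac1n\log P_n(x',B(y,r))+I(x,y)\big|\le\eta\qquad(x'\in B(x,r)).$$
By (3), we may take $x'=x$. Let $\theta$ minimize $\Lambda(x,y,\cdot)$, and write $X=\tau(x,Z)-\sigma(y,Z)$.

For the upper bound, set
$$\chi_r(z)=\frac{g(y,z)-g(y-\sqrt r\,\theta,z)}{\sqrt r}-2L\sqrt r .$$
If the new iterate $y'$ lies in $B(y,r)$, then $t\in\partial\hat G(y')$ and the Lipschitz bound give $\langle\theta,t\rangle\ge\frac1n\sum_i\chi_r(Z_i)$. Markov's inequality yields
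$$P_n(x,B(y,r))\le\big(\mathbb Ee^{\langle\theta,\tau(x,Z)\rangle-\chi_r(Z)}\big)^n.$$
For $r\le1$, the variables $\chi_r(Z)$ are uniformly bounded and are at most $\langle\theta,\sigma(y,Z)\rangle$. Their means tend to $\langle\theta,\nabla G(y)\rangle$ as $r\to0$, so they converge to $\langle\theta,\sigma(y,Z)\rangle$ in $L^1$. The last expectation therefore tends to $e^{-I(x,y)}$.

For the lower bound, change the law of each sample by the density $e^{\langle\theta,X\rangle+I(x,y)}$. The new expectation satisfies $\tilde{\mathbb E}X=0$. The density is bounded below by a positive constant, so $\tilde G=\tilde{\mathbb E}g(\cdot,Z)$ is strictly convex. Also
$$\tilde t:=\tilde{\mathbb E}\tau(x,Z)=\tilde{\mathbb E}\sigma(y,Z)\in\partial\tilde G(y).$$
Hence $y$ is the unique minimizer of $\tilde G-\langle\tilde t,\cdot\rangle$.

Under the new law, the sampled objectives converge to this function locally uniformly, by the law of large numbers and the Lipschitz bound. By convexity, their minimizers converge to $y$. So, with probability tending to one under the new law, the iterate lies in $B(y,r)$ and $\frac1n\sum_i\langle\theta,X_i\rangle\le\eta/4$. Changing back gives $P_n(x,B(y,r))\ge(1-o(1))e^{-n(I(x,y)+\eta/4)}$. ∎

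Apply part 2 to point masses along convergent subsequences. For nonempty sets $K$ compact, $A$ closed and $V$ open, we obtain
$$\limsup\tfrac1n\log\sup_{x\in K}P_n(x,A)\le-I(\bar x,\bar y)\quad\text{for some }(\bar x,\bar y)\in K\times A,\tag{4}$$
$$\inf_{x\in K}P_n(x,V)>0\quad\text{for large }n.\tag{5}$$

By (3) and part 1, the kernel $P_n$ is Feller and uniformly tight, so it has an invariant law $\pi_n$. This law is unique because the measures $P_n(x,\cdot)$ are mutually equivalent.

#### 2.3.3 The invariant law

Multiplying $g$ and $h$ by $\beta$ does not change the iterates, so all proofs take $\beta=1$. Then (J) reads
$$\Lambda(x,y,y-x)=F(x)-F(y).$$
Define the *height* of a transition by $E(x,y)=F(x)+I(x,y)$. The next lemma plays the role that the orthogonal decomposition of the drift plays for diffusions in [9, Chapter 4].

**Lemma 2.** *Under Assumption 1 and (J) with $\beta=1$:*

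1. *$E(x,y)\ge F(p)$ for all $p\in[x,y]$, with strict inequality if $p\notin\{x,y\}$.*
2. *For every $w$ there is a point $w^-$ with $E(w^-,w)=F(w)$.*
3. *If $w$ is not critical, then $w^-$ and $T(w)$ lie in the same connected component of $\{F<F(w)\}$.*

*Proof.* 1. Put $\theta=p-x$. Monotonicity of subgradients gives $\langle\theta,\sigma(y,z)\rangle\ge\langle\theta,\sigma(p,z)\rangle$. Hence
$$-I(x,y)\le\Lambda(x,y,\theta)\le\Lambda(x,p,p-x)=F(x)-F(p).$$
If $p\notin\{x,y\}$, then $\langle\theta,\nabla G(y)-\nabla G(p)\rangle>0$, so the second inequality is strict.

2\. Consider the continuous vector field $\Phi(\theta)=(\nabla_\theta\Lambda)(w-\theta,w,\theta)$. The function $\Lambda$ is convex in its last argument and vanishes when that argument is $0$. Therefore
$$\langle\Phi(\theta),\theta\rangle\ge\Lambda(w-\theta,w,\theta)=F(w-\theta)-F(w),$$
which is positive on a large sphere. By Brouwer's theorem, $\Phi$ has a zero $\theta$. Put $w^-=w-\theta$. Then $\theta$ minimizes $\Lambda(w^-,w,\cdot)$, so $I(w^-,w)=F(w)-F(w^-)$.

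3\. We have $F(Tw)<F(w)$. We also have $F(w^-)<F(w)$. Otherwise $I(w^-,w)=0$, so $w=T(w^-)$ with no decrease of $F$, and $w=w^-$ would be critical.

By part 1, both segments $[w^-,w)$ and $(w,Tw]$ lie in $\{F<F(w)\}$. Since $\nabla F(w)\ne0$, some neighborhood of $w$ has connected intersection with this set. Both segments meet that intersection. ∎

We next study laws that are only approximately invariant. This will give both the equilibrium law and the time needed to reach low values of $F$. No reversibility is assumed.

**Lemma 3.** *Suppose Assumption 1 and (J) hold with $\beta=1$. Let $D\in(0,\infty]$. Let $(\rho_n)$ be exponentially tight, satisfy an LDP with rate $W$, and obey*
$$\sup_A|\rho_nP_n(A)-\rho_n(A)|\le e^{-nD}.$$
*Then $\min(W,D)$ is finite and continuous, and $W-F$ is locally constant on $U=\{W<D\}$.*

*Proof.* The rate of $\rho_nP_n$ is $W_1(y)=\min_x\{W(x)+I(x,y)\}$. It is finite and lower semicontinuous. It is also upper semicontinuous, being an infimum of continuous functions. Comparing the masses of small balls gives $\min(W,D)=\min(W_1,D)$.

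The sequence $\rho_nP_n$ satisfies the same hypotheses, so we may replace $\rho_n$ by it. Then $W$ is finite and continuous, and
$$W(y)\le W(x)+I(x,y)\qquad(y\in U,\ x\in\mathbb R^m).\tag{6}$$
Put $u=W-F$.

*Step 1: $u$ takes countably many values at critical points in $U$.* The critical set is compact. The smooth nonnegative function $I$ vanishes at $(x,x)$ when $x$ is critical. Hence $I(x,y)\le C\|x-y\|^2$ for critical $x,y$. By (6), $|W(x)-W(y)|\le C\|x-y\|^2$ for critical $x,y\in U$.

The critical set is real analytic, so it is a countable union of smooth submanifolds [3]. Its intersection with $U$ is thus a countable union of connected submanifolds. Along each of them, $W$ and $F$ have zero derivative and are constant.

*Step 2: choice of a level.* Suppose $u$ is not locally constant on $U$. Then $u(U)$ contains a nontrivial interval. The values of $u$ at its local minimizers form a countable set, since each is the infimum of $u$ over a rational ball. Choose $s\in u(U)$ outside this set and outside the set in Step 1.

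Let $\Sigma=\{u=s\}$ and $f=\min_\Sigma F$. Since $\Sigma$ meets $U$, we have $s+f<D$. Let $w$ be any minimizer of $F$ on $\Sigma$. Then $w\in U$, so $w$ is not critical.

Inequality (6) at $(w^-,w)$ gives $u(w^-)\ge s$. But $u\ne s$ throughout $\{F<f\}$. By Lemma 2(3),
$$u(Tw)>s\qquad\text{for every minimizer }w\text{ of }F\text{ on }\Sigma.\tag{7}$$

*Step 3: balance of the two flows.* Let $A=\{u<s\}$ and $\mu_n=\rho_n\otimes P_n$. The rate of $\mu_n$ is the continuous function $u(x)+E(x,y)$, which equals $s+f$ at $(w,Tw)$.

The point $w$ is not a local minimizer of $u$. With (7), this puts $(w,Tw)$ in the closure of the open set $A\times\{u>s\}$. Hence
$$\mu_n(A\times A^c)\ge e^{-n(s+f+o(1))}.$$
Now $\mu_n(A^c\times A)-\mu_n(A\times A^c)=\rho_nP_n(A)-\rho_n(A)$, and $s+f<D$. So the same lower bound holds for $\mu_n(A^c\times A)$. The LDP upper bound then provides $x,y$ with
$$u(x)\ge s\ge u(y),\qquad u(x)+E(x,y)\le s+f.$$

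The segment $[x,y]$ meets $\Sigma$, so $E(x,y)\ge f$ by Lemma 2(1). It follows that $u(x)=s$ and $f\le F(x)\le E(x,y)=f$. Thus $x$ minimizes $F$ on $\Sigma$, and $I(x,y)=0$. By (2), $y=T(x)$, which contradicts (7). ∎

For $\|v\|<\kappa$, replacing $h$ by $h+\langle v,\cdot\rangle$ and $\tau$ by $\tau+v$ preserves Assumption 1, with different constants. Denote the resulting objective by $F_v=F-\langle v,\cdot\rangle$ and the invariant laws by $\pi_n^v$.

**Theorem 1.** *Under Assumption 1, the following are equivalent for each $\beta>0$:*

1. *Identity (J) holds.*
2. *For every $v$ in some neighborhood of $0$, the laws $\pi_n^v$ satisfy an LDP with rate $\beta(F_v-\min F_v)$.*

*Proof.* $1\Rightarrow2$. The perturbation multiplies both sides of (J) by $e^{\langle v,y-x\rangle}$, so it suffices to treat $v=0$. By Lemma 1, $(\pi_n)$ is exponentially tight. Lemma 3 with $D=\infty$ shows that every subsequential rate is $F$ plus a constant. Its minimum is zero, so it equals $F-F_{\min}$. The LDP for the whole sequence follows.

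$2\Rightarrow1$. Let $\Lambda^*$ be the conjugate of $\Lambda$ in its last variable. The one-step rate of the perturbed problem is $\Lambda^*(x,y,-v)$. Invariance and Lemma 1 give, for $v$ in an open ball $B$ centered at $0$,
$$F_v(y)=\min_x\{F_v(x)+\Lambda^*(x,y,-v)\}.$$
Fix $y$. Given $v\in B$, let $x$ attain this minimum. Then
$$\Lambda^*(x,y,-v')\ge F(y)-F(x)+\langle-v',y-x\rangle\qquad(v'\in B),$$
with equality at $v'=v$. So $y-x$ is a subgradient of the convex function $\Lambda^*(x,y,\cdot)$ at $-v$. Fenchel's equality yields
$$\Lambda(x,y,y-x)=F(x)-F(y),\qquad(\nabla_\theta\Lambda)(x,y,y-x)=-v.$$

Let $N$ be the zero set of the analytic function $x\mapsto\Lambda(x,y,y-x)-F(x)+F(y)$. We have shown that the image of $N$ under the smooth map $x\mapsto(\nabla_\theta\Lambda)(x,y,y-x)$ contains $B$. Hence $N$ has positive Lebesgue measure, and the analytic function vanishes identically. Since $y$ was arbitrary, (J) holds. ∎

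**Remark 1.** Expanding (J) to second order at $y=x$ gives
$$\beta\operatorname{Cov}\big(\sigma(x,Z)-\tau(x,Z)\big)=\nabla^2G(x)+\nabla^2H(x).$$
The noise must therefore match the sum of the curvatures of the two components. In particular, (J) depends on the stochastic DC decomposition as well as on $F$.

#### 2.3.4 Global convergence

**Theorem 2.** *Suppose Assumption 1 and (J) hold. Let $(n_k)$ be nondecreasing and unbounded, and put $\delta=\limsup_k(\log k)/n_k$. From any $w^0$, the iterates of Algorithm 1 satisfy:*

1. *If $\delta>\beta d^*$, then $F(w^k)\to F_{\min}$ in probability. The convergence is almost sure along the indices $k$ with $n_k>n_{k-1}$.*
2. *If $\delta<\beta d^*$, then $\liminf_kF(w^k)>F_{\min}$ with positive probability.*

*Proof.* Call a maximal run of iterations with the same sample size a *stage*. Let $l>F_{\min}$ be a regular value of $F$, and put $O=\{F\le l\}$. Such values are dense in $(F_{\min},\infty)$ by Sard's theorem. We begin with two estimates.

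First, for every $\eta>0$ and all large $n$,
$$P_n^j(x,\cdot)\le e^{n(F(x)-F_{\min}+\eta)}\,\pi_n\qquad(x\in O,\ j\ge1).\tag{8}$$
By (3), we can cover $O$ by finitely many open balls $N$ such that $P_n(x',\cdot)\ge e^{-n\eta/2}P_n(x,\cdot)$ for $x,x'\in N$. For $x\in N$ and large $n$, Theorem 1 gives
$$\pi_n=\pi_nP_n\ge\pi_n(N)e^{-n\eta/2}P_n(x,\cdot)\ge e^{-n(F(x)-F_{\min}+\eta)}P_n(x,\cdot).$$
Applying $P_n^{j-1}$ proves (8).

Second, there is $c>0$ such that, for large $n$,
$$P_n^j(x,O^c)\le e^{-cn}\qquad(x\in O,\ j\ge0).\tag{9}$$
Since $l$ is regular, we can choose $l'$ with $\max_OF\circ T<l'<l$. By (2) and (4), the first step lands in $\{F<l'\}$ except with exponentially small probability. From there, (8) and Theorem 1 bound the probability of lying in $O^c$ at any given later time by $e^{-n(l-l'-2\eta)}$. A small $\eta$ gives (9).

Each sample size is used in at most one stage. Put $\varepsilon_n=\sum_{i\ge n}e^{-ci}$. Applying (9) to successive stages gives:

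(∗) *Suppose the process is in $O$ when the sample size is $n$, with $n$ large. The conditional probability that this stage or a later one ends outside $O$ is at most $\varepsilon_n$. The same bound holds for the event $w^k\notin O$, at each given later time $k$.*

1\. Choose $d^*<d<\delta$ and set $J_n=\lceil e^{nd}\rceil$. We claim that the chain $P_n$ visits $O$ within $J_n$ steps with probability tending to one, uniformly in its starting point.

For arbitrary points $x_n$, the laws
$$\rho_n=\frac1{J_n}\sum_{j=1}^{J_n}P_n^j(x_n,\cdot)$$
are exponentially tight and approximately invariant in the sense of Lemma 3, with $D=d$. Let $W$ be a subsequential rate, and suppose $W(x_0)=0$.

Join $x_0$ to a global minimizer $x^*$ by a path on which $F<F(x_0)+d$. By Lemma 3, the set of parameters at which $W=F-F(x_0)$ is both open and closed, so it covers the whole path. Hence $0\le W(x^*)=F_{\min}-F(x_0)$. Thus $W$ vanishes only at global minimizers, and $\rho_n(O)\to1$. The probability of a visit is at least $\rho_n(O)$, which proves the claim.

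For infinitely many $n$, the stage with sample size $n$ has at least $J_n$ iterations. Otherwise $k\le C+\sum_{n\le n_k}J_n\le C'e^{dn_k}$, contrary to $\delta>d$. During such a stage the process visits $O$ with probability $1-o(1)$.

The strong Markov property and (∗) now show that $\mathbb P(w^k\in O)\to1$, and that almost surely all late stages end in $O$. Let $l$ decrease to $F_{\min}$ along a sequence.

2\. Choose $\delta<d<d'<d^*$. By the definition of $d^*$, there is a point $x_0$ whose component $C$ in $\{F<l_1\}$, where $l_1=F(x_0)+d'$, contains no global minimizer. Since $F=l_1$ on $\partial C$, we have $\inf_CF>F_{\min}$. Take the regular value $l$ in $(F(x_0),l_1-d)$.

Every segment from $\overline C$ to $C^c$ meets $\partial C$. By Lemma 2(1), $E\ge l_1$ on $\overline C\times C^c$. Lemma 1 and Theorem 1 give
$$(\pi_n\otimes P_n)(\overline C\times C^c)\le e^{-n(l_1-F_{\min}-o(1))}.$$
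Consider a stage that starts in $O\cap C$ with a large sample size $n$. By (8), each step after the first goes from $C$ to $C^c$ with probability at most $e^{-nd}$. The same holds for the first step by (4), because $I\ge l_1-l>d$ on $(O\cap\overline C)\times C^c$.

Let $k_0$ be the start of a late stage. By (∗), the probability of ever leaving $C$, given $w^{k_0}\in O\cap C$, is at most
$$\varepsilon_{n_{k_0}}+\sum_{k\ge k_0}e^{-dn_k}.$$
The series converges because $d>\delta$, so this bound is below one for large $k_0$. Finally, $O\cap C$ contains a neighborhood of $x_0$. Lemma 1(1) and (5) therefore give $\mathbb P(w^{k_0}\in O\cap C)>0$. ∎

**Remark 2.** Any nondecreasing unbounded sequence with $n_k=o(\log k)$ has $\delta=\infty$. It gives global convergence without knowledge of $d^*$. In contrast, a nondecreasing sequence with $\sum_k1/n_k<\infty$ has $\delta=0$. It leaves the iterates trapped with positive probability whenever $d^*>0$.

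## 3 Applications: minimizing difference of log-sum-exp networks

We now take
$$G(w)=\log\sum_ie^{\langle a_i,w\rangle+b_i},\qquad H(w)=\log\sum_je^{\langle\tilde a_j,w\rangle+\tilde b_j},\tag{10}$$
with finite sums. After rescaling the input and the output, the functions $G-H$ uniformly approximate any continuous function on a compact convex set [4, Theorem 2].

### 3.1 An osDCA scheme with Gumbel samples

Let $Z$ consist of independent standard Gumbel variables, shifted to have mean zero, with one variable for each term in (10). Put
$$g(w,z)=\max_i\{\langle a_i,w\rangle+b_i+z_i\},\qquad h(w,z)=\max_j\{\langle\tilde a_j,w\rangle+\tilde b_j+\tilde z_j\}.\tag{11}$$
The selectors return the slope of the first maximizing term.

We use the classical Gumbel-max identities, which also underlie perturb-and-MAP methods [12, 19]. They state that $\mathbb Eg(w,Z)=G(w)$ and that index $i$ attains the maximum with probability $e^{\langle a_i,w\rangle+b_i-G(w)}$. The same holds for $h$. Thus (11) is an instance of (1) with two independent streams, as in [18, Remark 2(ii)]. Every subproblem of Algorithm 1 is a linear program.

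**Corollary 1.** *If $F=G-H$ in (10) is coercive, then (11) satisfies Assumption 1 and (J) with $\beta=1$. In particular, Algorithm 1 gives $F(w^k)\to F_{\min}$ in probability for every nondecreasing unbounded sequence $n_k=o(\log k)$.*

*Proof.* The function $F$, and each function $g(\cdot,z)-h(\cdot,z)$, differs by a bounded amount from
$$\max_i\langle a_i,w\rangle-\max_j\langle\tilde a_j,w\rangle.$$
By coercivity, this positively homogeneous function is at least $\kappa\|w\|$ for some $\kappa>0$. This proves ii. It also shows that the convex hull of the $a_i$ has interior points. Hence $G$ is strictly convex, and i holds.

Independence and the Gumbel-max identities give
$$\Lambda(x,y,\theta)=H(x+\theta)-H(x)+G(y-\theta)-G(y).$$
This function is analytic. Its recession function in $\theta$ satisfies
$$H^\infty(\theta)+G^\infty(-\theta)\ge H^\infty(\theta)+H^\infty(-\theta)+\kappa\|\theta\|\ge\kappa\|\theta\|,$$
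which proves iii. The vector $\tau(x,Z)$ is independent of $g(\cdot,Z)$ and takes finitely many values, with positive probabilities that are continuous in $x$. This proves iv. Finally,
$$\Lambda(x,y,y-x)=H(y)-H(x)+G(x)-G(y)=F(x)-F(y).\qquad∎$$

### 3.2 The schemes with one exact component

In [18, Remark 3(ii)], the choice among the three schemes is presented as a matter of computational cost. With slowly growing sample sizes, it can decide which minimum is found.

**Theorem 3.** *For each of Algorithms 2 and 3, there is a coercive network (10) on $\mathbb R$, sampled as in (11), with the following properties. For every $w^0$ and every nondecreasing unbounded $(n_k)$:*

1. *$\liminf_k\mathbb P\big(F(w^k)\ge F_{\min}+1\big)>0$.*
2. *If $n_k=o(\log k)$, this probability tends to one.*

*Proof.* We start from convex piecewise affine functions $G_0,H_0$ that vanish at $0$.

| | Slopes of $G_0$ | Kinks of $G_0$ | Slopes of $H_0$ | Kinks of $H_0$ |
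|---|---|---|---|---|
| Algorithm 2 | $-1,\frac14,\frac12,2$ | $-2,-1,\frac74$ | $0,1$ | $0$ |
| Algorithm 3 | $-3,0,3$ | $0,1$ | $-2,-1,\frac74$ | $\frac14,\frac12$ |

In both cases, $F_0=G_0-H_0$ has two local minima. The left one lies $3/4$ below the intervening maximum, and the right one lies $7/8$ below it.

Write $G_0(x)=\max_i(a_ix+\alpha_i)$ and set $G(w)=\log\sum_ie^{a_iw+M\alpha_i}$, with $M$ large. Define $H$ in the same way. Then $0\le G(Mx)-MG_0(x)\le\log4$. Also $G'(Mx)\to G_0'(x)$ away from the kinks as $M\to\infty$. The same holds for $H$.

*A common form of the two recursions.* Put
$$(\xi_k,\zeta_k)=(w^k/M,\ t^k)\ \text{ for Algorithm 2},\qquad(\xi_k,\zeta_k)=(t^k,\ w^{k+1}/M)\ \text{ for Algorithm 3}.$$
Then $\xi_{k+1}=\psi_M(\zeta_k)$. In the first case, $\psi_M=(G')^{-1}/M$ on $[0,1]$. In the second, $\psi_M=H'(M\,\cdot)$. Both functions are increasing. As $M\to\infty$, both converge to $-2$ below $1/4$, to $-1$ on $(1/4,1/2)$, and to $7/4$ above $1/2$.

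Let $\epsilon=10^{-3}$ and define
$$X_0=(-\infty,-2+\epsilon],\qquad X_1=(-2+\epsilon,-1+\epsilon],\qquad X_2=(-1+\epsilon,\tfrac74+\epsilon].$$
For large $M$, every $\xi_k$ with $k\ge1$ lies in their union, and
$$\zeta_k<\tfrac14-\epsilon\ \Rightarrow\ \xi_{k+1}\in X_0,\qquad\zeta_k<\tfrac12-\epsilon\ \Rightarrow\ \xi_{k+1}\notin X_2.$$

If $\xi_k\notin X_2$, then $w^k/M\le-1+\epsilon$ in the first case and $w^k/M\le\frac12+\epsilon$ in the second. In either case $F_0(w^k/M)\ge\min F_0+\frac18$. For large $M$, this implies $F(w^k)\ge F_{\min}+1$. It remains to bound $\mathbb P(\xi_k\in X_2)$.

*Transition probabilities.* Fix $s\in(0,1)$, $\bar\xi\in(-2,2)\setminus\{0\}$ and $\eta>0$. Write $n=n_k$ and $q=e^{-nM}$. For $M$ large, then $n$ large, and whenever $\xi_k\le\bar\xi$, we claim that
$$\begin{aligned}\mathbb P(\zeta_k\ge s\mid\xi_k)&\le q^{|\bar\xi|s-\eta}&&\text{if }\bar\xi<0,\\ \mathbb P(\zeta_k<s\mid\xi_k)&\ge q^{\bar\xi(1-s)+\eta}&&\text{if }\bar\xi>0.\end{aligned}\tag{12}$$
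By monotonicity, it suffices to take $\xi_k=\bar\xi$.

For Algorithm 2, $\zeta_k$ is an average of Bernoulli variables. Their mean tends to $0$ if $\bar\xi<0$ and to $1$ if $\bar\xi>0$, as $M\to\infty$. Their Cramér rate at $s$ is $H(M\bar\xi)+H^*(s)-M\bar\xi s$.

For Algorithm 3, the event $G_k'(Ms)>\bar\xi$ implies $\zeta_k<s$. The variable $G_k'(Ms)$ is an average of independent slopes, whose mean tends to $0$ as $M\to\infty$. Their Cramér rate at $\bar\xi$ is $G(Ms)+G^*(\bar\xi)-M\bar\xi s$.

Both rates equal $M(\max(\bar\xi,0)-\bar\xi s)+O(1)$. Both are evaluated in the interior of their domains, so Cramér's theorem [6, Theorem 2.2.3] proves (12).

Take $\bar\xi$ to be the right endpoints of the $X_i$, and take $s=\frac14-\epsilon$ or $s=\frac12-\epsilon$. Fix $M$ large. For all large $n$ we obtain:

- From $X_0$, the chain enters $X_1$ with probability at most $q^{0.49}$, and $X_2$ with probability at most $q^{0.98}$.
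- From $X_1$, it stays in $X_1$ with probability at most $q^{0.24}\le\frac14$, and enters $X_2$ with probability at most $q^{0.49}$.
- From $X_2$, it leaves $X_2$ with probability at least $q^{0.88}$.

*A drift inequality.* Let $V_n$ take the values $0$, $4q^{0.49}$ and $1$ on $X_0$, $X_1$ and $X_2$. For large $n$, the conditional mean of $V_n(\xi_{k+1})$ on these sets is at most $5q^{0.98}$, $2q^{0.49}$ and $1-\frac12q^{0.88}$, respectively. Also, $V_n$ is nonincreasing in $n$.

Put $q_k=e^{-n_kM}$, $r_k=\frac12q_k^{0.88}$ and $p_k=\mathbb EV_{n_k}(\xi_k)$. Then $\mathbb P(\xi_k\in X_2)\le p_k\le1$, and for large $k$,
$$p_{k+1}\le(1-r_k)p_k+r_k\cdot10q_k^{0.1}.$$
Choose $k_0$ large, with $10q_{k_0}^{0.1}\le\frac12$. Then $p_{k_0+1}<1$, and $p_k\le\max(p_{k_0+1},\frac12)$ for all later $k$. This proves part 1.

If $n_k=o(\log k)$, then $\sum_kr_k=\infty$. Since $q_k\to0$, the recursion gives $p_k\to0$. This proves part 2. ∎

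## 4 Conclusion

Under Assumption 1, identity (J) determines exactly when the sample size of osDCA is an inverse temperature for the objective and its small linear perturbations. When it holds, slowly growing sample sizes lead to the global minimum, and Hajek's depth gives the sharp constant. Gumbel sampling achieves this for all coercive difference of log-sum-exp networks. Computing either component exactly can destroy the property.

The results are asymptotic and give no polynomial bound on the running time. We have not treated the borderline case $\delta=\beta d^*$ or constrained problems, where the boundary changes the one-step rate.
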